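\documentclass{article}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Diffusion-Time Threshold for\\ $k$-Way Gromov-Wasserstein Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral Gromov-Wasserstein (GW) partitioning matches the heat kernel of a graph at time $t$ to a template of $k$ isolated nodes. Chowdhury and Needham related its minimizers to the Fiedler vector for $k=2$ and $t\to\infty$. We treat every $k$ and finite $t$. Our main result is a sharp threshold at $t=(\log 2)/\lambda_{k+1}$. Suppose that the graph has $k$ clusters of equal mass and expansion at most $\rho\ll\lambda_{k+1}$. From just above the threshold until times of order $1/\rho$, every minimizer recovers every cluster with relative error $O(\rho/\lambda_{k+1})$, with constants independent of $k$. Below the threshold an entire cluster can be lost, however small $\rho/\lambda_{k+1}$ is. We also show that at every time the minimizers solve size-constrained $k$-way spectral clustering up to an explicit factor, and that the exact solution of that problem can lose a cluster which GW partitioning recovers. Finally, for every $k$ we give an explicit time after which the minimizers cut the Fiedler vector at quantiles. This corrects and extends the two-way theorem.
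\end{abstract}

\section{INTRODUCTION}

Gromov-Wasserstein (GW) distance compares two spaces by looking for a coupling that nearly preserves their pairwise relations \citep{memoli,pcs}. If one space is a graph and the other consists of $k$ isolated nodes, then a coupling is a soft $k$-way partition of the graph \citep{xu}. \citet{cn} represented the graph by its heat kernel at a time $t$ and called the resulting method SpecGWL. Their main theorem (Theorem 3 there) states that for $k=2$, uniform node weights, a simple second eigenvalue and all sufficiently large $t$, the method returns the partition given by the signs of the Fiedler vector.

In applications, however, $k$ is larger than two and $t$ is finite. The theorem does not cover these cases, gives no bound on the time required, and does not say whether the output is close to the clusters of the graph. Its authors proposed extending it to a broader theory and studying the role of $t$.

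Here we address both questions. We first extend the link with spectral clustering to all $k$, both after an explicit time (Theorem~\ref{thm:large}) and at every time (Theorem~\ref{thm:kmeans}). The two-way statement turns out to need a correction: the Fiedler vector is cut at its median, which need not be zero. For $k\ge3$ the large-time partition can be far from the clusters. Our main result, Theorem~\ref{thm:main}, identifies times at which every cluster is recovered, and shows that they begin exactly at $t\lambda_{k+1}=\log2$. At these times GW partitioning has a guarantee that size-constrained spectral clustering provably lacks (Proposition~\ref{prop:separation}). Proofs are in the appendix.

\paragraph{Related literature.}
The closest work is that of \citet{cn}. Heat retained within clusters also underlies Markov stability, which imposes no size constraint and whose large-time optimum is typically the Fiedler sign cut \citep{dyb}. A volume-constrained version is used in auction dynamics \citep{jme}. \citet{chen} and \citet{vanassel} connect GW problems with a learned template to kernel $k$-means. For adjacency matrices drawn from block models, \citet{dufour} prove estimation rates for semi-relaxed GW, and \citet{queric} relate it to likelihood inference. The principle that clusters appear in a window of diffusion times is developed for other methods by \citet{mm} and \citet{cy}.

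Our clustering hypothesis is the gap condition of \citet{psz}, which compares the expansion $\rho$ of the clusters with $\lambda_{k+1}$. For clusters of comparable size, \citet{ms} bound the error of spectral clustering by $O(\rho/\lambda_{k+1})$ \emph{on average over the clusters}. Such a bound allows whole clusters to be lost unless $\lambda_{k+1}/\rho\gtrsim k$. \citet{sinop} gives a different algorithm with error $O(\sqrt{\rho/\lambda_{k+1}})$ on every cluster. \citet{gluch} obtain a per-cluster error linear in $\rho$, with a factor $\log k$, under an inner conductance assumption. These results concern efficient algorithms and allow more variation in cluster size than we do. Our results, like that of \citet{cn}, concern the global minimizers of the GW loss.

\section{SPECTRAL GW PARTITIONING}

\paragraph{Heat Kernels.}
Let $G$ be a connected undirected graph on a set $V$ of $n$ nodes, with edge weights $w_{uv}\ge0$ and node masses $m_v>0$. Put $p=m/m(V)$ and $\ip{g}{h}=\sum_v m_vg(v)h(v)$. The Laplacian and its energy are
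\[
Lg(v)=\frac1{m_v}\sum_u w_{uv}\bigl(g(v)-g(u)\bigr),\qquad
\E(g)=\ip{g}{Lg}=\sum_{\{u,v\}}w_{uv}\bigl(g(u)-g(v)\bigr)^2 .
\]
The eigenvalues of $L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. We choose eigenfunctions $\phi_1=1,\phi_2,\dots,\phi_n$ orthonormal in $\ell^2(p)$. The operator $P_t=e^{-tL}$ is self-adjoint and positive definite, preserves nonnegativity, and fixes constants. The \emph{heat kernel} is the symmetric matrix $K^t_{uv}=(P_t)_{uv}/m_v$. Unit masses give the setting of Theorem 3 of \citet{cn}. Taking $m$ to be the degree gives the spectrum of the normalized Laplacian.

\paragraph{The Partitioning Loss.}
Fix $2\le k<n$, a fully supported distribution $q$ on $\{1,\dots,k\}$, and a template $Q=\diag(c_1,\dots,c_k)$ with all $c_j>0$. Let $\mathcal C(p,q)$ be the polytope of couplings of $p$ and $q$. A \emph{GW minimizer} at time $t>0$ is a global minimizer of
\begin{equation}\label{eq:loss}
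\mathcal C(p,q)\ni C\longmapsto\sum_{u,v}\sum_{j,l}\bigl(K^t_{uv}-Q_{jl}\bigr)^2C_{uj}C_{vl}.
\end{equation}
SpecGWL uses $Q=\diag(q)$. When $q$ is uniform we call this the \emph{uniform template}; it is the one that SpecGWL selects for uniform $p$. We identify a coupling with the \emph{soft partition} $f_j(v)=C_{vj}/p_v$, so that $f_j\ge0$, $\sum_jf_j=1$ and $\ip{f_j}{1}=q_jm(V)$.

\paragraph{Properties of Minimizers.}
After expanding the square in \eqref{eq:loss}, only the cross term depends on $C$. It equals $-2F(f)/m(V)^2$, where
\[
F(f)=\sum_{j=1}^k c_j\ip{f_j}{P_tf_j}.
\]
This function is strictly convex. Together with the integrality of transportation polytopes, this gives the following form of Lemma 1 of \citet{cn}.

\begin{lemma}\label{lem:vertex}
The GW minimizers are the maximizers of $F$, and each is a vertex of $\mathcal C(p,q)$. If $p$ and $q$ are uniform, the entries of every vertex are multiples of $1/(nk)$. If moreover $k$ divides $n$, the vertices are the partitions of $V$ into $k$ sets of equal size.
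\end{lemma}

Multiplying $m$ and $w$ by a common constant changes neither $L$ nor the minimizers. Rescaling $Q$ does not change the minimizers either. We use both freedoms in the proofs.

\section{PARTITIONS ACROSS TIME SCALES}

\paragraph{Connection to the Fiedler Vector.}
Our first theorem holds for any $k$, any marginals and any diagonal template. Let $\Delta$ be the least positive difference between two values of $\phi_2$. Let $\omega$ be the least positive entry of any vertex of $\mathcal C(p,q)$, so that $\omega\ge1/(nk)$ for uniform marginals.

\begin{theorem}\label{thm:large}
Suppose that $\lambda_2<\lambda_3$ and
\[
t>\frac1{\lambda_3-\lambda_2}\,\log\frac{\max_jc_j}{2\omega^2\Delta^2\min_jc_j}.
\]
Then every GW minimizer $C$ cuts $\phi_2$ at quantiles. That is, its labels can be ordered so that $\phi_2(u)\le\phi_2(v)$ whenever $C_{uj}>0$, $C_{vl}>0$ and $j<l$.
\end{theorem}

For $k=2$ and uniform marginals this is a median cut. It is the sign cut if half of the entries of $\phi_2$ are positive, and in that case we recover the theorem of \citet{cn} with an explicit time. In general their statement fails, because the last step of its proof omits the constraint on the second marginal. Section~\ref{sec:examples} gives a counterexample.

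\paragraph{Connection to $k$-Way Spectral Clustering.}
Spectral clustering applies $k$-means to the embedding $\Phi=(\phi_2,\dots,\phi_k)$. With cluster masses prescribed by $q$, it minimizes over $\mathcal C(p,q)$ the function
\[
\cost(C)=\min_{y_1,\dots,y_k\in\R^{k-1}}\ \sum_{v,j}C_{vj}\,|\Phi(v)-y_j|^2 .
\]

\begin{theorem}\label{thm:kmeans}
Suppose that $\lambda_k<\lambda_{k+1}$ and that $c_j$ is proportional to $1/q_j$, as it is for the uniform template. For every $t>0$, every GW minimizer $C$ satisfies
\[
\cost(C)\le\kappa_t\min_{C'\in\mathcal C(p,q)}\cost(C'),\qquad
\kappa_t=\frac{e^{t(\lambda_k-\lambda_2)}}{1-e^{-t(\lambda_{k+1}-\lambda_k)}} .
\]
If $\lambda_2=\dots=\lambda_k$, then for all sufficiently large $t$ every GW minimizer minimizes $\cost$ exactly.
\end{theorem}

The condition $\lambda_2=\dots=\lambda_k$ is automatic for $k=2$. This explains why the limit $t\to\infty$ gives spectral clustering in that case, while for larger $k$ it generally sees only one eigenvector.

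\paragraph{The Recovery Threshold.}
From now on we use the uniform template. A \emph{$(\rho,\eta)$-clustering} is a partition $S_1,\dots,S_k$ of $V$ such that, for all $i$,
\[
w(S_i,V\setminus S_i)\le\rho\,m(S_i)\qquad\text{and}\qquad|k\,p(S_i)-1|\le\eta .
\]
Nothing is assumed about the subgraphs induced by the clusters. The relative error of a coupling on $S_i$ is
\[
\err_i(C)=k\sum_vp_v\,|f_i(v)-1_{S_i}(v)| .
\]
If $p$ is uniform and $k$ divides $n$, a GW minimizer is a partition $U_1,\dots,U_k$ and $\err_i=|U_i\triangle S_i|/(n/k)$. In general, replacing $f_i$ by the indicator of $\{f_i>1/2\}$ at most doubles the error. Along a sequence of graphs, we say that couplings \emph{disperse} $S_1$ if no label receives more than a vanishing share of it, that is, if $\max_j\sum_{v\in S_1}C_{vj}/p(S_1)\to0$.

\begin{theorem}\label{thm:main}
\textup{(a)} Let $S_1,\dots,S_k$ be a $(\rho,\eta)$-clustering of $G$. Suppose that
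\[
t\lambda_{k+1}>\log2\qquad\text{and}\qquad t\rho+\eta\le10^{-5}\bigl(1-2e^{-t\lambda_{k+1}}\bigr)^2 .
\]
Then the labels of every GW minimizer $C$ can be ordered so that
\[
\max_{1\le i\le k}\err_i(C)\le6000\Bigl(\frac{\rho}{\lambda_{k+1}}+\eta\Bigr).
\]
\textup{(b)} There is a sequence of connected weighted graphs with uniform $p$, $k\to\infty$ and $\lambda_{k+1}=1$, having $(\rho,0)$-clusterings with $\rho\to0$, on which for each fixed $t\in(0,\log2)$ all GW minimizers disperse $S_1$.
\end{theorem}

On the graphs of part (b), the largest error therefore tends to its maximal value $2$ for each fixed $t<\log2$, and to $0$ for each fixed $t>\log2$. We have not optimized the two numerical constants in (a).

The loss is a sum over $k$ labels, so comparing a minimizer with the true partition controls only the average error. Our proof instead repairs one cluster at a time. Positivity of $P_t$ bounds the total effect of a repair on all other labels, independently of $k$. A combinatorial lemma then redistributes the displaced mass well enough to reach the exact threshold.

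The average error remains small for somewhat longer.

\begin{corollary}\label{cor:average}
Suppose that $G$ has a $(\rho,0)$-clustering with $\rho\le\lambda_{k+1}/4$, and that $t\lambda_{k+1}\ge\log2$. Then the labels of every GW minimizer can be ordered so that $\frac1k\sum_i\err_i(C)\le28\,e^{2t\rho}\rho/\lambda_{k+1}$.
\end{corollary}

\section{EXAMPLES}\label{sec:examples}

\paragraph{Median Versus Sign.}
Attach a path with two new nodes to one node of the complete graph $K_4$, with unit weights and masses. The eigenvalues are $0,4,4$ and the three roots of $\lambda(\lambda-4)^2=6$. Thus $\lambda_2\approx0.486$ is simple. Listed from the end of the path, the Fiedler vector is approximately proportional to $(1,\,0.51,\,-0.22,\,-0.43,\,-0.43,\,-0.43)$. Its sign cut has sizes $2$ and $4$. By Lemma~\ref{lem:vertex}, every two-way GW minimizer has sizes $3$ and $3$, for every $t$.

\paragraph{The Error Rate Is Optimal.}
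Take two cliques on $N$ nodes with unit masses and edge weights $1/N$, joined by one edge of negligible weight, so that $\lambda_3\ge1$. Exchanging a fraction $\varepsilon$ of the nodes between the cliques gives a second balanced partition, of expansion $O(\varepsilon)$. No coupling has error $o(\varepsilon)$ with respect to both partitions. Hence the order $\rho/\lambda_{k+1}$ in Theorem~\ref{thm:main}(a) cannot be improved.

\paragraph{Large Times Destroy Clusters.}
Let $k=3$ and $0<\varepsilon\le1/2$, and consider a ladder on six nodes $o_\pm,a_\pm,b_\pm$ of unit mass. The edges $o_+o_-$, $a_+b_+$, $a_-b_-$ have weight $1$ and form the three clusters. The edges $o_+a_+$, $o_-a_-$ have weight $\varepsilon$, and $a_+a_-$, $b_+b_-$ have weight $2\varepsilon$. Then $\rho=5\varepsilon/2$ and $2\le\lambda_4\le5$.

On functions that are odd under the exchange of signs, the eigenvalues are at least $4\varepsilon$. On even functions they are $0$ and the roots of $\lambda^2-2(1+\varepsilon)\lambda+3\varepsilon$. One root is at least $2$, and the other is $\lambda_2\in[\varepsilon,3\varepsilon/2]$. So $\lambda_3-\lambda_2\ge\rho$, and the values of $\phi_2$ on $(o,a,b)$ are proportional to $(\lambda_2-2,\,1-\lambda_2,\,1)$. We have $\Delta\ge\varepsilon/\sqrt2$ and $\omega=1/6$.

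By Theorem~\ref{thm:large}, once $t\rho>2\log(6/\varepsilon)$ the GW partition is $\{o_+,o_-\},\{a_+,a_-\},\{b_+,b_-\}$. Two clusters then have error at least $1$. Thus some bound on $t\rho$ is necessary in Theorem~\ref{thm:main}(a), and a factor exponential in $t\rho$ is necessary in Corollary~\ref{cor:average}. In the worst case, recovery on average ends at a time of order exactly $\rho^{-1}\log(\lambda_{k+1}/\rho)$.

\paragraph{Comparison with Spectral Clustering.}
Theorem~\ref{thm:kmeans} might suggest that GW partitioning succeeds only by approximating spectral clustering. In fact it can succeed where the exact optimum of spectral clustering fails, even though both are given the correct cluster sizes.

\begin{proposition}\label{prop:separation}
For each $\varepsilon\in(0,1/48]$ there is a sequence of connected graphs with edge weights and node masses, having $(\varepsilon,0)$-clusterings and $\lambda_{k+1}\ge1/6$, on which all minimizers of $\cost$ with uniform $q$ disperse $S_1$.
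\end{proposition}

For small $\varepsilon$, Theorem~\ref{thm:main}(a) shows that on the same graphs every GW minimizer at $t=12$ recovers every cluster with error $O(\varepsilon)$.

\section{DISCUSSION}

We have extended the two-way, large-time theorem for spectral GW partitioning to all $k$ and to finite times. The results suggest taking $t$ to be a moderate multiple of $1/\lambda_{k+1}$, such as $2/\lambda_{k+1}$. This choice requires no knowledge of $\rho$.

Several questions remain. We do not show that a descent method finds the global minimizers. Theorem~\ref{thm:main} assumes nearly equal cluster masses and leaves the critical value $t\lambda_{k+1}=\log2$ undecided. Between times of order $1/\rho$ and $\rho^{-1}\log(\lambda_{k+1}/\rho)$, our only bound independent of $k$ is on the average error.

\begin{thebibliography}{99}

\bibitem[Chen and Yang(2019)]{cy}
X.~Chen and Y.~Yang. Diffusion $K$-means clustering on manifolds: provable exact recovery via semidefinite relaxations. arXiv:1903.04416, 2019.

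\bibitem[Chen et~al.(2023)]{chen}
Y.~Chen, R.~Yao, Y.~Yang, and J.~Chen. A Gromov--Wasserstein geometric view of spectrum-preserving graph coarsening. In \emph{ICML}, 2023.

\bibitem[Choi and Wang(2026)]{choi}
M.~C.~H. Choi and Y.~Wang. Spectral partitioning for $k$-block averaging kernels of finite Markov chains. arXiv:2608.21466, 2026.

\bibitem[Chowdhury and Needham(2021)]{cn}
S.~Chowdhury and T.~Needham. Generalized spectral clustering via Gromov-Wasserstein learning. In \emph{AISTATS}, 2021. arXiv:2006.04163.

\bibitem[Delvenne et~al.(2010)]{dyb}
J.-C. Delvenne, S.~N. Yaliraki, and M.~Barahona. Stability of graph communities across time scales. \emph{PNAS}, 107, 2010.

\bibitem[Dufour et~al.(2026)]{dufour}
C.~Dufour, U.~Naepels, and L.~V. Santoro. Network learning with semi-relaxed Gromov-Wasserstein. arXiv:2606.02223, 2026.

\bibitem[Gluch et~al.(2021)]{gluch}
G.~Gluch, M.~Kapralov, S.~Lattanzi, A.~Mousavifar, and C.~Sohler. Spectral clustering oracles in sublinear time. In \emph{SODA}, 2021.

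\bibitem[Huisinga and Schmidt(2006)]{hs}
W.~Huisinga and B.~Schmidt. Metastability and dominant eigenvalues of transfer operators. In \emph{New Algorithms for Macromolecular Simulation}. Springer, 2006.

\bibitem[Jacobs et~al.(2018)]{jme}
M.~Jacobs, E.~Merkurjev, and S.~Esedo\={g}lu. Auction dynamics: a volume constrained MBO scheme. \emph{Journal of Computational Physics}, 354, 2018.

\bibitem[Macgregor and Sun(2022)]{ms}
P.~Macgregor and H.~Sun. A tighter analysis of spectral clustering, and beyond. In \emph{ICML}, 2022. arXiv:2208.01724.

\bibitem[Maggioni and Murphy(2019)]{mm}
M.~Maggioni and J.~M. Murphy. Learning by unsupervised nonlinear diffusion. \emph{Journal of Machine Learning Research}, 20, 2019.

\bibitem[M\'emoli(2011)]{memoli}
F.~M\'emoli. Gromov--Wasserstein distances and the metric approach to object matching. \emph{Foundations of Computational Mathematics}, 11, 2011.

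\bibitem[Peng et~al.(2017)]{psz}
R.~Peng, H.~Sun, and L.~Zanetti. Partitioning well-clustered graphs: spectral clustering works! \emph{SIAM Journal on Computing}, 46, 2017.

\bibitem[Peyr\'e et~al.(2016)]{pcs}
G.~Peyr\'e, M.~Cuturi, and J.~Solomon. Gromov-Wasserstein averaging of kernel and distance matrices. In \emph{ICML}, 2016.

\bibitem[Queric et~al.(2026)]{queric}
S.~Queric, C.~Vincent-Cuaz, C.~Bouveyron, and M.~Corneli. Bridging maximum likelihood and optimal transport for efficient inference and model selection in stochastic block models. arXiv:2605.28488, 2026.

\bibitem[Sinop(2016)]{sinop}
A.~K. Sinop. How to round subspaces: a new spectral clustering algorithm. In \emph{SODA}, 2016. arXiv:1503.00827.

\bibitem[Van~Assel et~al.(2024)]{vanassel}
H.~Van~Assel, C.~Vincent-Cuaz, N.~Courty, R.~Flamary, P.~Frossard, and T.~Vayer. Distributional reduction: unifying dimensionality reduction and clustering with Gromov-Wasserstein. arXiv:2402.02239, 2024.

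\bibitem[Xu et~al.(2019)]{xu}
H.~Xu, D.~Luo, and L.~Carin. Scalable Gromov-Wasserstein learning for graph partitioning and matching. In \emph{NeurIPS}, 2019.

\end{thebibliography}

\appendix

\section{Proofs of Theorems}

Throughout, $\Pi$ is the orthogonal projection onto the span of $\phi_1,\dots,\phi_k$, and $W^\perp=I-W$ for any projection $W$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For a $(\rho,\eta)$-clustering and $g=\sum_ia_i1_{S_i}$, the inequality $(a_i-a_j)^2\le2a_i^2+2a_j^2$ gives the standard estimate \citep[cf.][Lemma 2.13]{sinop}
\begin{equation}\label{eq:energy}
\lambda_{k+1}\|\Pi^\perp g\|^2\le\E(g)\le2\rho\|g\|^2 .
\end{equation}
In particular $\lambda_k\le2\rho$.

\subsection{Theorem \ref{thm:large}}

\begin{proof}
Scale so that $m=p$, and put $a_j=\ip{f_j}{\phi_2}=\sum_vC_{vj}\phi_2(v)$. Since $\sum_j\|f_j\|^2\le1$, expanding in eigenfunctions gives, for every coupling,
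\[
e^{t\lambda_2}\Bigl(F(f)-\sum_jc_jq_j^2\Bigr)=\sum_jc_ja_j^2+E(f),\qquad
0\le E(f)\le e^{-t(\lambda_3-\lambda_2)}\max_jc_j .
\]
Let $C$ be a GW minimizer, and order its labels so that $c_ja_j$ is nondecreasing. Suppose that $j<l$, $C_{uj}>0$, $C_{vl}>0$ and $\phi_2(u)>\phi_2(v)$. Both entries are at least $\omega$ by Lemma~\ref{lem:vertex}. Move mass $\omega$ from $(u,j)$ to $(u,l)$ and from $(v,l)$ to $(v,j)$. This preserves the marginals. It lowers $a_j$ and raises $a_l$ by $d=\omega(\phi_2(u)-\phi_2(v))\ge\omega\Delta$. The first term on the right therefore increases by
\[
2d(c_la_l-c_ja_j)+(c_j+c_l)d^2\ge2\omega^2\Delta^2\min_ic_i .
\]
By the assumption on $t$, this exceeds any possible decrease in $E$. So $F$ increases, a contradiction.
\end{proof}

\subsection{Theorem \ref{thm:kmeans} and Corollary \ref{cor:average}}

The argument is a trace comparison of the kind used for metastable decompositions by \citet{hs}; see also \citet{choi}.

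\begin{proof}[Proof of Theorem~\ref{thm:kmeans}]
Scale so that $m=p$ and $c_j=1/q_j$. For any soft partition $f$ define the operator
\[
Zg=\sum_j\frac{\ip{g}{f_j}}{\ip{1}{f_j}}\,f_j ,
\]
which does not depend on the scale of $m$. By Cauchy-Schwarz, $\ip{g}{f_j}^2\le q_j\ip{g^2}{f_j}$, so $0\preceq Z\preceq I$. Also $Z1=1$ and $\tr Z=\sum_j\|f_j\|^2/q_j\le k$. Put $z_i=\ip{\phi_i}{Z\phi_i}\in[0,1]$ and $\mu_i=e^{-t\lambda_i}$. The optimal centers $y_j$ are the means of the clusters, so
\begin{equation}\label{eq:cost}
\cost(f)=\sum_{i=2}^k(1-z_i)=\tr\bigl(\Pi(I-Z)\bigr).
\end{equation}
Since $z_1=1$ and $\tr Z\le k$, we have $\sum_{i>k}z_i\le\cost(f)$. Now $F(f)=\sum_i\mu_iz_i$, so the quantity
\[
\sum_{i\le k}\mu_i-F(f)=\sum_{i=2}^k\mu_i(1-z_i)-\sum_{i>k}\mu_iz_i
\]
lies between $(\mu_k-\mu_{k+1})\cost(f)$ and $\mu_2\cost(f)$. A GW minimizer minimizes this quantity. This gives the factor $\mu_2/(\mu_k-\mu_{k+1})=\kappa_t$.

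If $\lambda_2=\lambda_k$ then $\kappa_t\to1$. Each of the finitely many vertices that do not minimize $\cost$ is then excluded for large $t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:average}]
Scale so that $m(V)=k$, and put $\varepsilon=\rho/\lambda_{k+1}$. The functions $s_i=1_{S_i}$ are orthonormal. Let $W$ be the projection onto their span. As in \citet[Theorem 1]{ms},
\[
\cost(s)=\|\Pi^\perp W\|_F^2\le\sum_i\E(s_i)/\lambda_{k+1}\le k\varepsilon .
\]
The matrix $M_{ij}=\ip{s_i}{f_j}$ is doubly stochastic. Writing $W=\Pi W+\Pi^\perp W$ and using \eqref{eq:cost} and Theorem~\ref{thm:kmeans},
\[
k-\|M\|_F^2=\|(I-Z)^{1/2}W\|_F^2\le\bigl(\cost(f)^{1/2}+\cost(s)^{1/2}\bigr)^2\le4\kappa_tk\varepsilon .
\]
By Birkhoff's theorem, $M$ is an average of permutation matrices, so the labels can be ordered to make $\tr M\ge\|M\|_F^2$. Since $\err_i=2(1-M_{ii})$, the average error is at most $8\kappa_t\varepsilon$. Finally $\lambda_k\le2\rho\le\lambda_{k+1}/2$ gives $\kappa_t\le e^{2t\rho}/(1-2^{-1/2})\le3.5\,e^{2t\rho}$.
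\end{proof}

\subsection{Theorem \ref{thm:main}(a)}

The first lemma tells us how to redistribute the mass displaced when one cluster is repaired.

\begin{lemma}\label{lem:fill}
Let $u$ and $v$ be nonnegative vectors with the same sum $\ell$ and with all entries at most $\xi$. There is a nonnegative matrix $R$ with row sums $u$ and column sums $v$ such that
\[
|u|^2+|v|^2-2\|R\|_F^2\le\xi\ell .
\]
\end{lemma}

\begin{proof}
We induct on the total number of nonzero entries, the case $\ell=0$ being trivial. By symmetry, assume that the largest entry of either vector is $u_1=a>0$, and that $v_1\ge v_2\ge\cdots$. Let $r$ be least with $v_1+\dots+v_r\ge a$, and put $c=a-\sum_{j<r}v_j\in(0,v_r]$. Take $(v_1,\dots,v_{r-1},c,0,\dots,0)$ as the first row of $R$. Delete $u_1$, subtract this row from $v$, and obtain the other rows by induction. Then
\[
|u|^2+|v|^2-2\|R\|_F^2\le\xi(\ell-a)+\Bigl[a^2-\sum_{j<r}v_j^2+2cv_r-3c^2\Bigr].
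\]
If $r=1$, then $v_1=c=a$ and the bracket vanishes. If $r\ge2$, then $2cv_r-3c^2\le v_r^2\le v_1^2$, so the bracket is at most $a^2\le\xi a$.
\end{proof}

\begin{lemma}\label{lem:repair}
Let $X$ be a measure space partitioned into $k$ sets of unit mass, with indicators $s_1,\dots,s_k$, and let $W$ be the projection of $L^2(X)$ onto their span. Let $P$ be a self-adjoint operator with $0\preceq P\preceq I$ that preserves nonnegativity and satisfies $P1=1$. Assume that
\[
\ip{s_i}{Ps_i}\ge1-\beta\ \text{ for all } i,\qquad\|W^\perp PW\|\le\gamma,\qquad\|W^\perp PW^\perp\|\le\theta,
\]
where $\sigma:=1-2\theta>0$, $\beta\le\sigma/32$ and $\gamma\le\sigma/80$. Let $f$ maximize $F(f)=\sum_j\ip{f_j}{Pf_j}$ among soft partitions of $X$ into $k$ parts of unit mass. Then its labels can be ordered so that $\ip{s_i}{f_i}\ge1-530\gamma^2$ for all $i$.
\end{lemma}

\begin{proof}
Write $P[y]=\ip{y}{Py}$. The matrix $(\ip{s_a}{Ps_i})_{a,i}$ is symmetric and stochastic, with diagonal entries at least $1-\beta$. Its eigenvalues therefore lie in $[1-2\beta,1]$. Splitting $y=Wy+W^\perp y$ gives, for every $y$,
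\begin{equation}\label{eq:forms}
\|Wy\|^2-(2\beta+\gamma)\|y\|^2\le P[y]\le(1-\theta)\|Wy\|^2+(\theta+\gamma)\|y\|^2 .
\end{equation}

\emph{Step 1: repairing one cluster.}
The matrix $M_{aj}=\ip{s_a}{f_j}$ is doubly stochastic. Fix an entry $x=M_{ib}<1$, and put $\ell=1-x$ and $s=s_i$. The vectors $u=(M_{ab})_{a\ne i}$ and $v=(M_{ij})_{j\ne b}$ both have sum $\ell$. Let $\xi$ be the largest of their entries, and take $R$ from Lemma~\ref{lem:fill}. For $j\ne b$ define
\[
g_j=f_js,\qquad r_j=f_j(1-s),\qquad h_j=\sum_{a\ne i,\ u_a>0}\frac{R_{aj}}{u_a}\,f_bs_a .
\]
Put $g=\sum_{j\ne b}g_j=(1-f_b)s$ and $h=\sum_{j\ne b}h_j=f_b(1-s)$. Both $g_j$ and $h_j$ have mass $v_j$. Hence
\[
f'_b=s,\qquad f'_j=r_j+h_j\quad(j\ne b)
\]
is again a soft partition with unit masses.

Since $f_b=s-(g-h)$,
\[
P[f_b']-P[f_b]=2\ip{g-h}{Ps}-P[g-h].
\]
For $j\ne b$ we have $0\le r_j\le1-s$, and so $0\le Pr_j\le1-Ps$ pointwise. As $f_j=r_j+g_j$, this gives
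\[
P[f'_j]-P[f_j]\ge P[h_j]-P[g_j]-2\ip{g_j}{1-Ps}.
\]
Summing over the labels and using the maximality of $f$,
\begin{equation}\label{eq:gain}
0\ge4\ip{g}{Ps}-2\ip{h}{Ps}-2\ell-P[g-h]-\sum_{j\ne b}P[g_j]+\sum_{j\ne b}P[h_j].
\end{equation}

\emph{Step 2: estimating the gain.}
The functions $g,h,g_j,h_j$ take values in $[0,1]$. So each of $\|g\|^2$, $\|h\|^2$, $\sum_j\|g_j\|^2$ and $\sum_j\|h_j\|^2$ is at most $\ell$, and $\|g-h\|^2\le2\ell$. We have $Wg=\ell s$ and $Wh=\sum_{a\ne i}u_as_a$, and $\ip{s_a}{Ps}\le\beta$ for $a\ne i$. Thus
\[
\ip{g}{Ps}\ge(1-\beta)\ell-\gamma\sqrt\ell,\qquad\ip{h}{Ps}\le\beta\ell+\gamma\sqrt\ell .
\]
Moreover
\[
\|W(g-h)\|^2=\ell^2+|u|^2,\qquad\sum_j\|Wg_j\|^2=|v|^2,\qquad\sum_j\|Wh_j\|^2=\|R\|_F^2 .
\]
Inserting these and \eqref{eq:forms} into \eqref{eq:gain}, and using $\ell\le\sqrt\ell$, we get
\[
0\ge(2-3\theta)\ell-(1-\theta)\bigl(\ell^2+|u|^2+|v|^2\bigr)+\|R\|_F^2-8\beta\ell-10\gamma\sqrt\ell .
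\]
By Lemma~\ref{lem:fill} and the bound $|u|^2+|v|^2\le2\xi\ell$,
\[
\|R\|_F^2-(1-\theta)\bigl(|u|^2+|v|^2\bigr)\ge-\tfrac\sigma2\bigl(|u|^2+|v|^2\bigr)-\tfrac12\xi\ell\ge-\bigl(\sigma+\tfrac12\bigr)\xi\ell .
\]
Divide by $\ell$, substitute $\theta=(1-\sigma)/2$ and $\ell=1-x$, and use $8\beta\le\sigma/4$. We conclude that every entry $x<1$ of $M$ satisfies
\begin{equation}\label{eq:key}
\frac{1+\sigma}2\,(x-\xi)+\sigma\Bigl(\frac34-\frac\xi2\Bigr)\le\frac{10\gamma}{\sqrt{1-x}},
\end{equation}
where $\xi$ is the largest other entry in its row or column.

\emph{Step 3: the structure of $M$.}
Put $\delta=530\gamma^2$, so that $\delta\le\sigma/12\le1/12$. Call an entry a \emph{peak} if it is maximal in both its row and its column.

Let $x<1$ be a peak. Then $\xi\le\min(x,1-x)\le1/2$, so the left side of \eqref{eq:key} is at least $\sigma/2$. Since $10\gamma\le\sigma/8$, this forces $1-x\le1/16$. Then $x-\xi\ge7/8$, so the left side is at least $7/16$, and $1-x\le(160/7)^2\gamma^2\le\delta$. Thus every peak is at least $1-\delta$. In particular, no two peaks share a row or column.

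From any entry that is not a peak, move repeatedly to a strictly larger entry in the same row or column until a peak is reached. The last entry visited before the peak shares a row or column with it, and so is at most $\delta$. Hence every entry that is not a peak is at most $\delta$.

Suppose that there are fewer than $k$ peaks. Then some row and some column contain no peak, and at their intersection $x,\xi\le\delta$. There the left side of \eqref{eq:key} is at least $-\delta+\sigma(\frac34-\frac1{24})\ge5\sigma/8$, while the right side is less than $\sigma/4$. This contradiction shows that the peaks form a permutation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Scale so that $m(V)=k$ and $c_j=1$. Put $\lambda=\lambda_{k+1}$, $\varepsilon=\rho/\lambda$ and $\sigma_0=1-2e^{-t\lambda}$.

To make the clusters exactly balanced, we split the nodes. Let $X=V\times[0,1]$, with the product of $m$ and Lebesgue measure, and regard functions on $V$ as functions on $X$. Extend $P=P_t$ and $\Pi$ to $L^2(X)$ by first averaging over the second coordinate. Then $P$ still preserves nonnegativity, fixes $1$ and commutes with $\Pi$. It satisfies $0\preceq P\preceq I$ and $P\preceq\Pi+e^{-t\lambda}I$. Averaging a soft partition of $X$ does not change $F$. So a GW minimizer $f$ also maximizes $F$ among soft partitions of $X$ with unit masses.

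Move the surplus of the clusters of mass greater than $1$ to the clusters of mass less than $1$. This gives a partition of $X$ into sets of unit mass, with indicators $s_i=1_{S_i}+e_i$. Here $\|e_i\|^2=\|e_i\|_{L^1}\le\eta$, and at most two of the $e_i$ are nonzero at any point. Hence $\|\sum_ia_ie_i\|^2\le2\eta|a|^2$. Let $W$ be the projection onto the span of the $s_i$. By \eqref{eq:energy} and $m(S_i)\le3/2$,
\[
\gamma:=\|\Pi^\perp W\|\le\sqrt{3\varepsilon}+\sqrt{2\eta}\le\sqrt{5(\varepsilon+\eta)} .
\]
The projections $\Pi$ and $W$ both have rank $k$, so also $\|W^\perp\Pi\|=\gamma$.

We check the hypotheses of Lemma~\ref{lem:repair}. Since $\|P-\frac12I\|\le\frac12$ and
\[
W^\perp PW=W^\perp\Pi\,(P-\tfrac12I)\,W+W^\perp(P-\tfrac12I)\,\Pi^\perp W,
\]
we have $\|W^\perp PW\|\le\gamma$. Next, $\|W^\perp PW^\perp\|\le\theta:=e^{-t\lambda}+\gamma^2$. Finally, $I-P_t\preceq tL$ on functions on $V$. The triangle inequality for the seminorm defined by $I-P$ gives
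\[
\ip{s_i}{(I-P)s_i}\le\bigl(\sqrt{3t\rho/2}+\sqrt\eta\bigr)^2\le\beta:=3(t\rho+\eta).
\]
Because $\varepsilon\le t\rho/\log2$, the assumption of the theorem gives $\gamma\le\sigma_0/100$. Therefore $\sigma=\sigma_0-2\gamma^2\ge0.99\,\sigma_0$, and so $\gamma\le\sigma/80$ and $\beta\le\sigma/32$. After ordering the labels, Lemma~\ref{lem:repair} yields
\[
\err_i(C)\le\|f_i-s_i\|_{L^1}+\eta=2\bigl(1-\ip{s_i}{f_i}\bigr)+\eta\le1060\gamma^2+\eta\le6000(\varepsilon+\eta).\qedhere
\]
\end{proof}

\subsection{Theorem \ref{thm:main}(b)}

\begin{proof}
Let $N\ge3$ and $k=N+1$. The node set consists of $A=\{a_1,\dots,a_N\}$, $T=\{\tau_1,\dots,\tau_N\}$, and sets $B_1,\dots,B_N$ of $N-1$ nodes each, with union $B$. All nodes have unit mass. Join two nodes with weight $1/N$ if both lie in $A$, with weight $N^{-1/2}$ if both lie in $T$, and with weight $1$ if both lie in the same $B_i$. Join each node of $T$ to each node of $B$ with weight $N^{-2}$. The clusters are $S_1=A$ and the sets $B_i\cup\{\tau_i\}$. Each has $N$ nodes and boundary weight at most $\sqrt N+2$, so $\rho\to0$.

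The Laplacian has the following eigenspaces.
\begin{itemize}
\item Eigenvalue $0$: the span of $1_A$ and $1_{T\cup B}$.
\item Eigenvalue $1/N$: mean-zero functions on $B$ that are constant on each $B_i$.
\item Eigenvalue $1$: the span of the mean-zero functions on $A$ and the mean-zero combinations of $1_T$ and $1_B$.
\item Eigenvalues at least $\sqrt N$: mean-zero functions on $T$ or on a single $B_i$.
\end{itemize}
The first two have total dimension $k$, so $\lambda_{k+1}=\lambda_{k+2}=1$. To make the graph connected, add the edge $a_1\tau_1$ with weight $N^{-2}$. By interlacing, $\lambda_{k+1}$ remains $1$. Now rescale so that each node has mass $1/N$, and take $c_j=1$. The new edge changes $P_t$ by at most $2tN^{-2}$ in norm, and so changes $F$ by $O(1/N)$ uniformly. We may therefore use the eigenspaces above to compute $F$ up to $o(1)$.

By Lemma~\ref{lem:vertex}, it suffices to consider partitions $U_1,\dots,U_k$ into sets of $N$ nodes. Let $x_j$, $y_j$, $z_{ij}$ be the masses of $U_j\cap A$, $U_j\cap T$, $U_j\cap B_i$, and let $z_j=1-x_j-y_j$. Put $\theta=e^{-t}\in(\frac12,1)$, $\mu=e^{-t/N}$ and $b=1-1/N$. The eigenspaces give
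\begin{align*}
\ip{1_{U_j}}{P_t1_{U_j}}={}&x_j^2+\frac{(y_j+z_j)^2}N+\mu\Bigl(\sum_i\frac{z_{ij}^2}b-\frac{z_j^2}{N-1}\Bigr)\\
&+\theta\Bigl(x_j-x_j^2+y_j^2+\frac{z_j^2}{N-1}-\frac{(y_j+z_j)^2}N\Bigr)+O\bigl(e^{-t\sqrt N}\bigr).
\end{align*}
Since $\sum_jx_j=\sum_jy_j=1$, both $\sum_jz_j^2$ and $\sum_j(y_j+z_j)^2$ equal $N+O(1)$. Hence, uniformly over partitions,
\[
F=F_0+(1-\theta)\sum_jx_j^2+\theta\sum_jy_j^2-\mu D+o(1),\qquad D=\sum_{i,j}z_{ij}\Bigl(1-\frac{z_{ij}}b\Bigr),
\]
where $F_0=1+\theta+\mu(N-2)$. Every term of $D$ is nonnegative. The partition into $T$ and the sets $B_i\cup\{a_i\}$ has $F=F_0+\theta+o(1)$. So every GW minimizer satisfies
\begin{equation}\label{eq:compete}
\theta-o(1)\le(1-\theta)\sum_jx_j^2+\theta\sum_jy_j^2-\mu D .
\end{equation}

Call $U_j$ \emph{heavy} if $x_j+y_j>N^{-1/2}$. There are at most $2\sqrt N$ heavy parts. Let $\bar x$ and $\bar y$ be the sums of $x_j$ and of $y_j$ over them. Then $\sum_jx_j^2\le\bar x+N^{-1/2}$ and $\sum_jy_j^2\le\bar y+N^{-1/2}$.

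The other parts together contain $N(2-\bar x-\bar y)$ nodes of $A\cup T$. So at least $N(\bar x+\bar y-1)-2\sqrt N$ parts lie inside $B$. Since $N-1$ does not divide $N$, each of these meets some $B_i$ in a nonempty proper subset. It thus contributes at least $\frac{N-2}{N(N-1)}$ to $D$. Therefore
\[
\mu D\ge\max(\bar x+\bar y-1,\,0)-o(1)\ge\theta(\bar x+\bar y-1)-o(1).
\]
Substituting into \eqref{eq:compete} gives $(2\theta-1)\bar x\le o(1)$. As $\theta>1/2$, we conclude that $\max_jx_j\le\max(\bar x,N^{-1/2})\to0$.
\end{proof}

\subsection{Proposition \ref{prop:separation}}

\begin{proof}
Fix $\varepsilon$ and let $h\to\infty$, with $N=2^h$ and $k=N+1$. Consider a path on $\{0,\dots,h\}$, with masses $m_d=2^{-d-1}$ for $d<h$ and $m_h=1/N$. Give the edge $\{d,d+1\}$ weight $2^{-d-1}$, which is also the mass of the tail $\{d+1,\dots,h\}$. Take $N$ copies $B_1,\dots,B_N$ of this path, and join their nodes $0$ pairwise with weight $\varepsilon/N$. Add a clique $A=\{a_1,\dots,a_N\}$ with node masses $1/N$ and edge weights $N^{-2}$. Join $a_i$ to node $h$ of $B_i$ with weight $\varepsilon^2/N$. The sets $S_1=A$ and $B_1,\dots,B_N$ have unit mass and form an $(\varepsilon,0)$-clustering.

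\emph{The gap.}
The normalized indicators of the tails have Gram matrix $(2^{-|d-e|/2})_{d,e}$, whose row sums are less than $6$. Expanding $g-g(0)$ in these indicators gives, on the path,
\begin{equation}\label{eq:hardy}
\|g-g(0)\|^2\le6\,\E_{\rm path}(g).
\end{equation}
The clique $A$ has spectral gap $1$. Thus $\|g\|^2\le6\E(g)$ whenever $g$ has mean zero on every cluster, and $\lambda_{k+1}\ge1/6>2\varepsilon\ge\lambda_k$.

\emph{A low eigenfunction that is large on $A$.}
For a function $\psi$ on $\{0,\dots,h\}\cup\{a\}$, where $a$ has mass $1/N$, let $\psi_i$ be its copy on $B_i\cup\{a_i\}$. If $\sum_ib_i=0$, then $L\sum_ib_i\psi_i=\sum_ib_i(H\psi)_i$, where $H$ is the self-adjoint operator with quadratic form
\[
\E_{\rm path}(\psi)+\varepsilon\psi(0)^2+\frac{\varepsilon^2}N\bigl(\psi(h)-\psi(a)\bigr)^2+\frac1N\psi(a)^2 .
\]
Let $\nu$ be the least eigenvalue of $H$. By Perron-Frobenius it has an eigenfunction $\psi>0$ with $\|\psi\|=1$. Testing with the indicator $\chi$ of the path gives $\nu\le2\varepsilon$. By \eqref{eq:hardy}, $\|\psi-\psi(0)\chi\|^2\le6\nu\le1/4$. Hence $\frac12\le\psi(0)\le\frac32$ and $\ip{\psi}{\chi}^2\ge\frac34$. It follows that $\Lambda:=\ip{\psi}{1}$ lies in $[\frac12,2]$, and that $\nu\ge\varepsilon\psi(0)^2\ge\varepsilon/4\ge2\varepsilon^2$.

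Pairing $H\psi=\nu\psi$ with the indicator of a tail gives
\[
2^{-d-1}\bigl(\psi(d+1)-\psi(d)\bigr)=\nu\sum_{e=d+1}^hm_e\psi(e)-\frac{\varepsilon^2}N\bigl(\psi(h)-\psi(a)\bigr)\ge\frac\nu2\sum_{e=d+1}^hm_e\psi(e).
\]
So $\psi$ increases along the path, and therefore $\psi(d+1)\ge(1+\nu/2)\psi(d)$. The equation at $a$ reads $(1+\varepsilon^2-\nu)\psi(a)=\varepsilon^2\psi(h)$. Thus
\[
\psi(a)\ge\tfrac12\varepsilon^2(1+\varepsilon/8)^h\longrightarrow\infty .
\]

\emph{The minimizers.}
The $\psi_i$ are orthonormal. Since $\nu<\lambda_{k+1}$, their zero-sum combinations form a subspace of the range of $\Pi$, of dimension $k-2$. So $\Pi$ is obtained from the projection onto the span of the $\psi_i$ by subtracting a projection of rank one and adding one of rank two. For a soft partition $f$ put $\pi_{ij}=\ip{\psi_i}{f_j}\ge0$, so that $\sum_j\pi_{ij}=\Lambda$. By \eqref{eq:cost} and $0\preceq Z\preceq I$,
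\[
\cost(f)=k-\sum_{i,j}\pi_{ij}^2+O(1)=k-N\Lambda^2+D(f)+O(1),\qquad D(f)=\sum_{i,j}\pi_{ij}(\Lambda-\pi_{ij}).
\]
Every term of $D$ is nonnegative. Consider the soft partition that gives all of $B_i\cup\{a_i\}$ to label $i$, except for mass $1/N$ of node $0$, which goes to label $k$. It has $D\le2\Lambda\psi(0)\le6$. So every minimizer $f$ of $\cost$ has $D(f)=O(1)$.

Fix a label $j$. Since $\sum_i\pi_{ij}^2\le\|f_j\|^2\le1$, at most $16$ indices $i$ have $\pi_{ij}>\Lambda/2$. For every other index,
\[
\pi_{ij}(\Lambda-\pi_{ij})\ge\frac{\pi_{ij}}4\ge\frac{\psi(a)f_j(a_i)}{4N}.
\]
Therefore $\ip{f_j}{1_A}\le16/N+4D(f)/\psi(a)\to0$, uniformly in $j$.
\end{proof}

\end{document}
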